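\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\Id}{{\mathbf1}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\clF}{{\mathcal F}}
\newcommand{\clL}{{\mathcal L}}
\newcommand{\clU}{{\mathcal U}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}
\DeclareMathOperator{\linspan}{span}

\begin{document}

\title[Oblique projection feedbacks: a short proof]{Oblique projection feedbacks for nonautonomous linear parabolic-like equations: a short proof of stability}
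\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Rodrigues on the exponential stabilization of nonautonomous linear parabolic-like equations by an explicit oblique projection feedback. The hypotheses are unchanged: a uniformly bounded reaction-convection term, uniformly bounded projections, and auxiliary eigenspaces satisfying a growth condition and a ratio condition on their Poincar\'e-like constants. The equation is tested with one function orthogonal to the actuators, and only at those times when the modes outside the auxiliary space dominate. For sufficiently many actuators and any gain not smaller than the requested decay rate, the argument also gives an explicit transient bound which is independent of the number of actuators, the gain, the rate, and the reaction-convection term.
\end{abstract}

\maketitle
\pagestyle{myheadings}
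\markboth{\sc oblique projection feedbacks}{\sc a short proof of stability}

\section{Introduction}
Our model problem is the controlled equation
\begin{equation}\label{sys-parab}
\tfrac{\partial}{\partial t}y+(-\nu\Delta+\Id)y+ay+b\cdot\nabla y=\textstyle\sum\limits_{j=1}^{M_0}u_j(t)1_{\omega_j},\qquad y(0)=y_0,
\end{equation}
in a bounded smooth or convex polygonal domain~$\Omega\subset\bbR^d$, under homogeneous Dirichlet or Neumann boundary conditions. Here~$\nu>0$, the coefficients~$a(x,t)$ and~$b(x,t)$ are bounded, and the actuators~$1_{\omega_j}$ are indicator functions of subsets of~$\Omega$. It is an instance of the abstract equation
\begin{equation}\label{sys-abst}
\dot y+Ay+\Arc(t)y=\clF(t)y,\qquad y(0)=y_0\in H,
\end{equation}
in a Hilbert space~$H$, where~$A$ is a diffusion-like operator, $\Arc$ is a reaction-convection-like operator, and the feedback~$\clF$ takes values in the span~$\clU$ of the actuators. Given a rate~$\mu>0$, the aim is to have
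\begin{equation}\label{goal}
\norm{y(t)}{H}\le\varrho\,\rme^{-\mu(t-s)}\norm{y(s)}{H},\qquad t\ge s\ge0,\quad y_0\in H.
\end{equation}
We call~$\varrho\ge1$ the transient bound.

Let~$\clE$ be spanned by finitely many eigenfunctions of~$A$, with~$H=\clU\oplus\clE^\perp$, and let~$P$ be the oblique projection with range~$\clU$ and kernel~$\clE^\perp$. Kunisch and Rodrigues~\cite{KunRod19} introduced the feedback
\begin{equation}\label{feed}
\clF(t)=P\bigl(A+\Arc(t)-\lambda\Id\bigr),\qquad\lambda>0,
\end{equation}
and gave a sufficient condition for it to be stabilizing when~$\Arc(t)\in\clL(H,V')$, where~$V$ is the form domain of~$A$. Actuators for which the norm of~$P$ stays bounded as their number grows were found in~\cite{RodSturm20}, and semilinear equations were treated in~\cite{Rod20}. The main stabilization theorem of Rodrigues in~\cite[Thm.~2.8]{Rod22} gives~\eqref{goal}, for every~$\mu$ and sufficiently many actuators, in the larger class~$\Arc(t)\in\clL(H,V')+\clL(V,H)$, which is needed for~\eqref{sys-parab}. Its hypotheses are recalled in section~\ref{sS:assum}.

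We give a shorter proof of that theorem under the same hypotheses; see Theorem~\ref{T:main}. As in~\cite{KunRod19,Rod22}, we write~$y=z+Z$ with~$z\in\clE$ and~$Z\in\clE^\perp$, and use that~\eqref{feed} is designed to give~$\dot z=-\lambda z$. The proof in~\cite{Rod22}, which is the only one we know in this generality, then treats~$Z$ as the solution of an equation forced by~$z$. It bounds products of projections in~$\clL(V')$ with the help of two lemmas, estimates the homogeneous part and three forcing terms separately, and ends with Duhamel's formula and a convolution estimate from~\cite{AzmiRod20}.

These steps can be avoided. When~$Z$ is at most a fixed multiple of~$z$ in norm, there is nothing to estimate, because~$z$ is known. At the remaining times, one inequality shows that the equivalent norm~$\norm{Z}{H}+C_P\norm{z}{H}$ decays at rate~$\mu$, where~$C_P$ bounds the norm of~$P$. This also improves the conclusion. The transient bound in~\cite{Rod22} depends on~$\lambda$, $\mu$, $\Arc$, and the number of actuators, whereas ours is
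\[
\varrho=3C_P\max\{1,C_\clE\},
\]
with~$C_\clE$ the bound on the ratio of eigenvalues in Assumption~\ref{A:act}.

The idea of arguing according to which group of modes dominates is borrowed from the squeezing property of Foias and Temam~\cite{FoiasTemam79} and from the cone arguments used for inertial manifolds; see~\cite[sect.~2.7]{Zelik14}. We need no invariance of a cone, and no spectral gap. We also mention that direct energy proofs are known for other feedback laws, designed to make the closed-loop operator coercive; see~\cite{AzouaniTiti14,KunRodWal21} and the recent~\cite{AzmiHeydtRod26}. Those results do not cover~\eqref{feed}, for which the norm of the state need not decrease (see section~\ref{sS:sharp}). The separate result of~\cite{Rod22} on periodic Riccati equations is not addressed here.

\medskip\noindent
{\em Contents.} Section~\ref{S:stab} contains the assumptions, the theorem, and its proof. In section~\ref{S:remarks} we compare the two proofs and show that the order of our transient bound cannot be improved in general. Section~\ref{S:concl} concludes.

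\section{Stability of the closed-loop system}\label{S:stab}
Hilbert spaces are real and separable, and~$H$ is identified with its dual. The symbol~$\perp$ refers to the scalar product of~$H$, and~$\langle\cdot,\cdot\rangle$ is the pairing between~$V'$ and~$V$, which extends that scalar product.

\subsection{Assumptions}\label{sS:assum}
The following are Assumptions~2.1--2.4 of~\cite{Rod22}.

\begin{assumption}\label{A:A}
The operator~$A\in\clL(V,V')$ is symmetric, and~$(w,v)_V\coloneqq\langle Aw,v\rangle$ is a complete scalar product on the Hilbert space~$V\subset H$. We use it to norm~$V$.
\end{assumption}

\begin{assumption}\label{A:V}
The space~$V$ is densely, continuously, and compactly embedded in~$H$.
\end{assumption}

\begin{assumption}\label{A:rc}
The function~$\Arc$ belongs to~$L^\infty(\bbR_+,\clL(H,V')+\clL(V,H))$. Its norm in this space is denoted by~$\Crc$.
\end{assumption}

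\begin{assumption}\label{A:act}
For each integer~$M\ge1$ we are given a space~$\clU_M\subset H$ spanned by actuators and a space~$\clE_M\subset V$ spanned by eigenfunctions of~$A$, not necessarily the first ones. They satisfy:
\begin{enumerate}
\item[(i)] both have the same finite dimension~$\sigma(M)\ge1$, which increases strictly with~$M$;
\item[(ii)] $H=\clU_M\oplus\clE_M^\perp$;
\item[(iii)] the projections~$P_M$ onto~$\clU_M$ along~$\clE_M^\perp$ have~$C_P\coloneqq\sup_M\norm{P_M}{\clL(H)}<+\infty$;
\item[(iv)] the Poincar\'e-like constants
\[
\overline\xi_M\coloneqq\inf_{0\ne Z\in V\cap\clE_M^\perp}\frac{\norm{Z}{V}^2}{\norm{Z}{H}^2},\qquad
\underline\xi_M\coloneqq\sup_{0\ne e\in\clE_M}\frac{\norm{e}{V}^2}{\norm{e}{H}^2}
\]
obey~$\overline\xi_M\to+\infty$ and~$C_\clE\coloneqq\sup_M\underline\xi_M/\overline\xi_M<+\infty$.
\end{enumerate}
\end{assumption}

Once~$M$ is fixed we write~$\clU$, $\clE$, $P$. Note that~$C_P\ge1$. Since~$A\clE=\clE$, the spaces~$\clE$ and~$V\cap\clE^\perp$ are orthogonal in~$V$ as well as in~$H$.

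Bounding the two summands of~$\Arc(t)$ and taking the infimum over its decompositions, we get, for almost every~$t$,
\begin{equation}\label{rc}
|\langle\Arc(t)w,v\rangle|\le\Crc\bigl(\norm{w}{H}\norm{v}{V}+\norm{w}{V}\norm{v}{H}\bigr),\qquad w,v\in V.
\end{equation}
By the definition of~$C_\clE$, for~$e\in\clE$, $Z\in V\cap\clE^\perp$, and~$\delta>0$,
\begin{equation}\label{HtoV}
\norm{e}{H}\le\delta\norm{Z}{H}\quad\Longrightarrow\quad\norm{e}{V}\le\delta\,C_\clE^{1/2}\norm{Z}{V}.
\end{equation}

\subsection{The feedback and its weak solutions}
In~\eqref{feed} the projection acts on elements of~$V'$. With an $H$-orthonormal basis~$(e_j)$ of~$\clE$, it is given by~$Pf\coloneqq\sum_j\langle f,e_j\rangle Pe_j$. This agrees with~$P$ on~$H$ and, since~$e_j-Pe_j\in\clE^\perp$,
\begin{equation}\label{P}
Pf\in\clU\quad\mbox{and}\quad\langle Pf,e\rangle=\langle f,e\rangle,\qquad f\in V',\quad e\in\clE.
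\end{equation}
So~$P$ projects~$V'$ onto~$\clU$ along the annihilator of~$\clE$. As~$(f,e)_{V'}=\langle f,A^{-1}e\rangle$, that annihilator is the orthogonal complement of~$\clE$ in~$V'$. Hence~\eqref{feed} is exactly the feedback in~\cite[Eq.~(2.4)]{Rod22}.

Weak solutions are sought in~$W\coloneqq\{w\in L^2_{\rm loc}([0,+\infty),V)\mid\dot w\in L^2_{\rm loc}([0,+\infty),V')\}$. We use two textbook facts. First, each~$w\in W$ is continuous with values in~$H$, and~$\norm{w}{H}^2$ is locally absolutely continuous with derivative~$2\langle\dot w,w\rangle$; see~\cite[Ch.~III, Lem.~1.2]{Temam01}. Second, if~$\clA(t)\in\clL(V,V')$ is measurable, uniformly bounded, and satisfies
\begin{equation}\label{garding}
\langle\clA(t)w,w\rangle\ge\tfrac12\norm{w}{V}^2-C_0\norm{w}{H}^2,\qquad w\in V,
\end{equation}
for some~$C_0\ge0$, then~$\dot y+\clA y=0$, $y(0)=y_0\in H$, has a unique solution in~$W$; see~\cite[Ch.~3, sect.~4]{LionsMagenes72}. The operators~$\clF(t)$ are bounded in~$\clL(V,H)$ uniformly in~$t$. Together with~\eqref{rc}, this gives~\eqref{garding} for~$\clA=A+\Arc-\clF$, so the closed-loop system is well posed.

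\subsection{Exponential stability}
We set
\[
\kappa\coloneqq C_P\max\{1,C_\clE\}.
\]

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:A}--\ref{A:act}, let~$\mu>0$ and let~$M$ be such that
\begin{equation}\label{largeM}
\overline\xi_M\ge\max\bigl\{6\mu,\,(24\kappa\Crc)^2\bigr\}.
\end{equation}
Then, for every~$\lambda\ge\mu$, the weak solutions of~\eqref{sys-abst} with the feedback~\eqref{feed} satisfy~\eqref{goal} with~$\varrho=3\kappa$.
\end{theorem}

\begin{proof}
Write~$y=z+Z$ with~$z\in\clE$ and~$Z\in\clE^\perp$. Testing~\eqref{sys-abst} with the elements of~$\clE$ and using~\eqref{P} gives~$\dot z=-\lambda z$. In particular~$Z\in W$. Put
\[
N\coloneqq\norm{Z}{H}+C_P\norm{z}{H}\ge\norm{y}{H}.
\]
We claim that~$\dot N\le-\mu N$ almost everywhere in the open set of times at which
\begin{equation}\label{cone}
\norm{Z}{H}>2\kappa\norm{z}{H}.
\end{equation}
On this set~$Z\ne0$, so~$N$ is locally absolutely continuous there.

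Let~$\theta\coloneqq P^*Z$ and~$v\coloneqq Z-\theta$, where~$P^*$ is the adjoint of~$P$ in~$H$. Then~$\theta\in(\ker P)^\perp=\clE$ and~$\norm{\theta}{H}\le C_P\norm{Z}{H}$. Moreover~$(u,v)_H=(u-Pu,Z)_H=0$ for all~$u\in\clU$. Thus the feedback disappears when we test~\eqref{sys-abst} with~$v\in V$:
\begin{equation}\label{test}
\langle\dot y,v\rangle+\langle(A+\Arc)y,v\rangle=0.
\end{equation}
Since~$\dot Z$ annihilates~$\clE$ and~$\frac{\rmd}{\rmd t}\norm{z}{H}=-\lambda\norm{z}{H}$, the first term is
\begin{equation}\label{first}
\langle\dot y,v\rangle=\norm{Z}{H}\tfrac{\rmd}{\rmd t}\norm{Z}{H}+\lambda(z,\theta)_H\ge\norm{Z}{H}\dot N.
\end{equation}
For the second term, apply~\eqref{HtoV} to~$z$ with~$\delta=\frac1{2\kappa}$, as~\eqref{cone} allows, and to~$\theta$ with~$\delta=C_P$. This gives~$\norm{z}{V}\norm{\theta}{V}\le\frac12\norm{Z}{V}^2$, and also~$\norm{y}{X}\le\frac32\norm{Z}{X}$ and~$\norm{v}{X}\le2\kappa\norm{Z}{X}$ for both~$X=H$ and~$X=V$. By~\eqref{rc} and~\eqref{largeM},
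\begin{equation}\label{second}
\begin{split}
\langle(A+\Arc)y,v\rangle&=\norm{Z}{V}^2-(z,\theta)_V+\langle\Arc y,v\rangle\\
&\ge\tfrac12\norm{Z}{V}^2-6\kappa\Crc\norm{Z}{H}\norm{Z}{V}
\ge\tfrac14\norm{Z}{V}^2\ge\tfrac32\mu\norm{Z}{H}^2.
\end{split}
\end{equation}
From~\eqref{test}--\eqref{second} we get~$\dot N\le-\frac32\mu\norm{Z}{H}$. The claim follows, because~\eqref{cone} implies~$N\le\frac32\norm{Z}{H}$.

Now fix~$t\ge s\ge0$. Let~$\tau$ be the last time in~$[s,t]$ at which~\eqref{cone} fails, or~$\tau=s$ if there is none. In the first case~$N(\tau)\le3\kappa\norm{z(\tau)}{H}=3\kappa\rme^{-\lambda(\tau-s)}\norm{z(s)}{H}$. In the second case~$N(\tau)\le(1+C_P)\norm{y(s)}{H}$. In both cases~\eqref{cone} holds on~$(\tau,t]$, so the claim and the continuity of~$N$ yield
\[
\norm{y(t)}{H}\le N(t)\le\rme^{-\mu(t-\tau)}N(\tau)\le3\kappa\,\rme^{-\mu(t-s)}\norm{y(s)}{H}.\qedhere
\]
\end{proof}

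\begin{remark}
Theorem~\ref{T:main} contains~\cite[Thm.~2.8]{Rod22}. Given~$\mu>0$ and~$\gamma>1$, that theorem asserts~\eqref{goal} for all~$\lambda\ge\mu$ and~$M\ge M_*$, where~$M_*$ depends monotonically on~$(C_\clE,\Crc,C_P,\gamma\mu)$ and~$\varrho$ depends monotonically on
\[
\bigl(C_\clE,\;\Crc,\;C_P,\;\underline\xi_M,\;\overline\xi_M^{-1}\lambda^2,\;(\max\{\gamma\mu,\lambda\}-\mu)^{-1}\bigr).
\]
For the given sequence~$\overline\xi_M\to+\infty$, take as~$M_*$ the first index from which~\eqref{largeM} always holds with~$\gamma\mu$ in place of~$\mu$. It has the required dependence, and~$\varrho=3\kappa$ involves only two of the six listed quantities. The parameter~$\gamma$ is in fact not needed.
\end{remark}

\begin{example}
Consider~\eqref{sys-parab} in~$\Omega=(0,L)$ and fix~$r\in(0,1)$. For~$M\ge2$, take as actuators the indicator functions of the~$M$ intervals of length~$\frac{rL}{M}$ centered at~$\frac{(2j-1)L}{2M}$, $1\le j\le M$. Let~$\clE$ be spanned by the first~$M$ eigenfunctions, so that~$C_\clE\le1$. By~\cite[Thms.~2.1 and~2.3]{RodSturm20}, for either boundary condition, the projections exist and have norm at most~$\frac{\pi\sqrt r}{2\sin(r\pi/2)}$. Hence every rate~$\mu$ is attained, for large~$M$ and all~$\lambda\ge\mu$, with
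\[
\varrho=\frac{3\pi\sqrt r}{2\sin(r\pi/2)}.
\]
This depends only on the fraction~$r$ of the domain covered by the actuators.
\end{example}

In~\cite[Cor.~2.10]{Rod22} the finiteness of the control cost is derived from an intermediate inequality in the proof of the stability theorem. It also follows from the statement alone.

\begin{corollary}
Under the hypotheses of Theorem~\ref{T:main}, let~$0\le\overline\mu<\mu$. There is a constant~$D$, which may depend on~$M$ and~$\lambda$ but not on~$s\ge0$ or~$y_0$, such that
\[
\int_s^{+\infty}\rme^{2\overline\mu(t-s)}\bigl(\norm{y(t)}{V}^2+\norm{\clF(t)y(t)}{H}^2\bigr)\,\rmd t\le D\norm{y(s)}{H}^2.
\]
\end{corollary}
\begin{proof}
By~\eqref{garding} we have~$\frac{\rmd}{\rmd t}\norm{y}{H}^2+\norm{y}{V}^2\le2C_0\norm{y}{H}^2$. Multiplying by~$\rme^{2\overline\mu(t-s)}$, integrating, and using~\eqref{goal}, we get
\[
\int_s^{+\infty}\rme^{2\overline\mu(t-s)}\norm{y(t)}{V}^2\,\rmd t\le\Bigl(1+9\kappa^2\,\frac{C_0+\overline\mu}{\mu-\overline\mu}\Bigr)\norm{y(s)}{H}^2.
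\]
The uniform bound on~$\clF(t)$ in~$\clL(V,H)$ takes care of the other term.
\end{proof}

\section{Further remarks}\label{S:remarks}

\subsection{On the relation with the original proof}
Identity~\eqref{test} is a rearrangement of the energy identity~\cite[Eq.~(2.6)]{Rod22}, and the properties of~$P^*$ that we use are standard; see~\cite[Lem.~3.8]{RodSturm20}. The simplification lies in what is done with the identity.

First, the projection is put on the test function. The range of~$P$ consists of actuators, which need not lie in~$V$, while the range of~$P^*$ is the eigenspace~$\clE$. Thus no norm in~$\clL(V')$ has to be estimated, and the inequalities and projection identities of~\cite[Lems.~2.6 and~2.7]{Rod22} are not needed.

Second, under~\eqref{cone} both~$y$ and~$v$ are comparable to~$Z$, in~$H$ and in~$V$. The reaction-convection term is therefore estimated once, for the whole state. No forcing term is left, and so there is no convolution of exponentials and no second rate~$\gamma\mu$.

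Third, the weight~$C_P$ in~$N$ makes the decay of~$z$ compensate, in~\eqref{first}, the only term that contains~$\lambda$. This is why~$\varrho$ does not grow with the gain.

\subsection{On the size of the transient bound}\label{sS:sharp}
Fix~$c>1$ and~$q\ge1$. Let~$(\phi_n)_{n\ge1}$ be an orthonormal basis of~$H$, let~$A\phi_n=c^n\phi_n$ and~$\Arc=0$, and take
\[
\clE_M=\linspan\{\phi_1,\dots,\phi_{M-1},\phi_{M+1}\},\qquad
\clU_M=\linspan\{\phi_1,\dots,\phi_{M-1},\phi_{M+1}+q\phi_M\}.
\]
Then~$P_M$ fixes~$\phi_1,\dots,\phi_{M-1}$, maps~$\phi_{M+1}$ to~$\phi_{M+1}+q\phi_M$, and annihilates the other basis vectors. Also~$\overline\xi_M=c^M$ and~$\underline\xi_M=c^{M+1}$. So Assumptions~\ref{A:A}--\ref{A:act} hold, with~$C_P=\sqrt{1+q^2}$ and~$C_\clE=c$. For~$\lambda=\mu<c^M$ and~$y_0=\phi_{M+1}$, the closed-loop solution is
\[
y(t)=\rme^{-\mu t}\phi_{M+1}+q\,\frac{c^{M+1}-\mu}{c^M-\mu}\bigl(\rme^{-\mu t}-\rme^{-c^Mt}\bigr)\phi_M.
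\]
Letting~$t\to+\infty$ in~\eqref{goal} with~$s=0$, we see that any admissible transient bound satisfies
\[
\varrho\ge q\,\frac{c^{M+1}-\mu}{c^M-\mu}\ge qc\ge\frac{\kappa}{\sqrt2},
\]
however large~$M$ is. Thus, for all values~$C_P\ge\sqrt2$ and~$C_\clE>1$, the constant~$3\kappa$ in Theorem~\ref{T:main} is optimal up to a factor of at most~$3\sqrt2$.

\section{Conclusions}\label{S:concl}
Under the assumptions of~\cite{Rod22}, the stability of the oblique projection feedback follows from the two inequalities~\eqref{first} and~\eqref{second}, used only while the component outside~$\clE$ dominates. The resulting transient bound depends on~$C_P$ and~$C_\clE$ alone. The numerical constants in~\eqref{largeM} were chosen for brevity, and we make no claim that they give the smallest number of actuators.

\end{document}
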